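# A Short Proof of the Finite-Sample Risk Bounds for the Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of Rizk's upper bounds on the finite-sample risk $R_m$ of the nearest neighbor rule for distributions with unbounded support. One argument covers all dimensions. It uses no variance decomposition, no second moment of the nearest neighbor distance and no Chernoff bound. The resulting estimate is two-sided and has fewer terms and smaller constants. Exponential and normal observations serve as examples.

**Keywords:** Expected nearest neighbor distance, finite-sample risk, moment generating function, nearest neighbor rule, pattern recognition.

## 1 Introduction

Let $(X,\theta),(X^{(1)},\theta^{(1)}),\dots,(X^{(m)},\theta^{(m)})$ be independent and identically distributed pairs in $\mathbb R^d\times\{0,1\}$. The last $m$ pairs form the training sequence, and the class $\theta$ is to be inferred from the observation $X$. The nearest neighbor rule returns the class of the training point closest to $X$. Its probability of error is the finite-sample risk $R_m$.

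The rule goes back to Fix and Hodges [1]. Cover and Hart [2] identified the limit $R_\infty$ of $R_m$ and showed that it is at most twice the Bayes risk. For rates of convergence see, e.g., Psaltis et al. [3] and Kulkarni and Posner [4]. Unbounded supports are treated by Rizk [5], Gadat et al. [6], Singh and Póczos [7] and Viel [8].

Rizk [9, Theorems 3.4 and 3.7] bounded $R_m-R_\infty$ by terms coming from a central region, together with tail integrals of a moment generating function. That proof decomposes the conditional risk into variances and a squared difference, which brings in two moments of the nearest neighbor distance $d_m$. Four lemmas then estimate these moments for $d=1$ and $d\ge2$.

The second moment can be avoided by known means. For a $\lambda_1$-Lipschitz posterior, the inequality $R_m-R_\infty\le\lambda_1Ed_m$ follows from the coupling in Devroye et al. [10, Chapter 5]. It also follows from the algebraic expansion in Shalev-Shwartz and Ben-David [11, proof of Lemma 19.1]. The shortest route to Rizk's theorems that we know from the literature combines this inequality with Lemmas 3.2 and 3.5 of [9].

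In this paper we shorten both halves of that route. First, we condition on the class $\theta$, so that the inequality for the risk needs neither a coupling nor an expansion. Second, in the tails we compare the nearest neighbor with the *first* training point. This trivial estimate turns out to be at least as strong as the Chernoff estimate of [9]. The only computation retained from [9] is a Gamma integral, which we reproduce.

The whole proof consists of Lemma 2.1, Corollary 2.2, Lemma 3.1 and Theorem 3.2. It relies on none of the cited results.

## 2 Nearest Neighbor Classification

Let $X'$ be the training point nearest to $X$ in a norm $\|\cdot\|$, with ties going to the smallest index. Let $\theta'$ be its class and $d_m=\|X-X'\|$. Writing $p_l(x)=P(\theta=l\mid X=x)$ for $l=0,1$, the finite-sample and infinite-sample risks are

$$R_m=P(\theta'\ne\theta),\qquad R_\infty=2E[p_0(X)p_1(X)].$$

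**Lemma 2.1.** $R_m-R_\infty=E\left[p_\theta(X)-p_\theta(X')\right]$.

**Proof.** Given $X,\theta,X^{(1)},\dots,X^{(m)}$, the index of the nearest neighbor is fixed, and its class equals $\theta$ with probability $p_\theta(X')$. Hence $R_m=E[1-p_\theta(X')]$. Also $R_\infty=E[1-p_\theta(X)]$, because $E[1-p_\theta(X)\mid X]=2p_0(X)p_1(X)$. ∎

**Assumption 1.** There are $\lambda_1>0$ and $0<\alpha\le1$ such that $|p_1(x)-p_1(x')|\le\lambda_1\|x-x'\|^\alpha$ whenever $x,x'\in\mathbb R^d$.

**Corollary 2.2.** Under Assumption 1,

$$|R_m-R_\infty|\le E\min\{1,\lambda_1d_m^\alpha\}\le\lambda_1(Ed_m)^\alpha. \tag{1}$$

**Proof.** Both $p_1$ and $p_0=1-p_1$ take values in $[0,1]$ and satisfy the inequality of Assumption 1. Apply Lemma 2.1 and then the concavity of $t^\alpha$. ∎

## 3 Upper bounds for nearest neighbor distances

In this section the law $P^X$ of $X$ has a density $f$, and we put

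$$\mu(x)=E\|X-x\|,\qquad \psi(t,x)=Ee^{t\|X-x\|}.$$

Both may be infinite, so the finiteness of $\psi$ assumed in [9] is not needed. The next condition is Assumption 2(b) of [9], written without logarithms.

**Assumption 2.** For some $c>0$, every $x$ in the support of $X$ and every $\varepsilon>0$,

$$P(\|X-x\|>\varepsilon)\le e^{-c\varepsilon^df(x)}. \tag{2}$$

**Lemma 3.1.** Under Assumption 2, for every Borel set $A\subseteq\mathbb R^d$,

$$Ed_m\le\int_{A^c}\mu(x)\,P^X(dx)+\frac{\Gamma(1/d)}{d(mc)^{1/d}}\int_Af(x)^{1-1/d}\,dx. \tag{3}$$

**Proof.** Almost every $x$ with respect to $P^X$ lies in the support and has $f(x)>0$. For such $x\in A$, independence and (2) give

$$E(d_m\mid X=x)=\int_0^\infty P(\|X-x\|>\varepsilon)^m\,d\varepsilon\le\int_0^\infty e^{-mc\varepsilon^df(x)}\,d\varepsilon=\frac{\Gamma(1/d)}{d\,(mcf(x))^{1/d}}.$$

For $x\notin A$, the inequality $d_m\le\|X^{(1)}-X\|$ gives $E(d_m\mid X=x)\le\mu(x)$. Now integrate against $f(x)\,dx$. ∎

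Parts (i) and (ii) of the following theorem are Theorems 3.4 and 3.7 of [9].

**Theorem 3.2.** Let Assumptions 1 and 2 hold, and let $m\ge1$ and $\tau>0$. For a Borel set $A\subseteq\mathbb R^d$, which may depend on $m$, put

$$T=\int_{A^c}\psi\left(\frac1{\tau m},x\right)^mP^X(dx).$$

Then

$$|R_m-R_\infty|\le\lambda_1\left(\tau T+\frac{\Gamma(1/d)}{d(mc)^{1/d}}\int_Af(x)^{1-1/d}\,dx\right)^{\alpha}. \tag{4}$$

In particular, the following hold for $\alpha=1$ and $\lambda=\max\{\lambda_1,\lambda_1^2\}$.

(i) If $d=1$ and $A=[K_1,K_2]$, then for all $c_1,c_2>0$,

$$R_m\le R_\infty+\lambda\tau(1+2\tau)T+\frac{\lambda(K_2-K_1)}m\left(\frac1c+\frac{2c_1}{c_2^2m}\right). \tag{5}$$

(ii) If $d\ge2$, then

$$\begin{aligned}R_m\le R_\infty&+\lambda\tau(1+2\tau)T+\frac{\lambda\Gamma(1/d)}{d(mc)^{1/d}}\int_Af(x)^{1-1/d}\,dx\\&+\frac{2\lambda\Gamma(2/d)}{d(mc)^{2/d}}\int_Af(x)^{1-2/d}\,dx.\end{aligned} \tag{6}$$

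**Proof.** By Jensen's inequality,

$$\psi\left(\frac1{\tau m},x\right)^m\ge e^{\mu(x)/\tau}\ge\frac{\mu(x)}\tau .$$

Thus the first integral in (3) is at most $\tau T$, and (1) gives (4). For $\alpha=1$, the bounds (5) and (6) follow from (4) by increasing $\lambda_1$ to $\lambda$ and adding nonnegative terms. ∎

Note that two conventions of [9] have been made explicit here.

1. The proofs of both theorems in [9] set $\alpha=1$. This restriction is needed for (5) and (6), as Appendix A shows. The bound (4) covers all $0<\alpha\le1$.
2. For $d\ge2$, equation (24) of [9] splits an integral over the whole space into parts written $\int_{-\infty}^{K_{11}}$, $\int_{K_{11}}^{K_{22}}$ and $\int_{K_{22}}^\infty$. Our $A$ is the middle region and $A^c$ is the union of the other two, so every such splitting is covered. The three regions do have to cover the support, as Appendix B shows.

The proof applies to any finite number of classes, with $R_\infty=1-E\sum_lp_l(X)^2$, provided each $p_l$ satisfies Assumption 1. For an earlier bound that is independent of the number of classes, see Kontorovich and Weiss [12].

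For the examples it is convenient to have a version without moments.

**Corollary 3.3.** Let Assumption 1 hold with $\alpha=1$, and require (2) only for $\varepsilon\le1/\lambda_1$. Then, for every Borel set $A$,

$$|R_m-R_\infty|\le P(X\notin A)+\frac{\lambda_1\Gamma(1/d)}{d(mc)^{1/d}}\int_Af(x)^{1-1/d}\,dx. \tag{7}$$

**Proof.** Use the first inequality in (1), together with

$$E\left(\min\{1,\lambda_1d_m\}\mid X=x\right)=\lambda_1\int_0^{1/\lambda_1}P(\|X-x\|>\varepsilon)^m\,d\varepsilon .$$

Bound this quantity by $1$ outside $A$, and as in Lemma 3.1 on $A$. ∎

Since $1-y\le e^{-y}$, it suffices in Corollary 3.3 that $P(\|X-x\|\le\varepsilon)\ge c\varepsilon^df(x)$ for $\varepsilon\le1/\lambda_1$. This is the strong minimal mass condition of [6]; compare also [8]. We now recover the rates in the examples of [9]. From here on the norm is Euclidean and $V$ is the volume of the unit ball. In both examples Assumption 1 holds with $\alpha=1$.

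**Example 1:** Let $f(x)=e^{-(x_1+\dots+x_d)}$ on $[0,\infty)^d$. The ball of radius $\varepsilon$ about $x$ contains the cube $x+[0,\varepsilon/\sqrt d]^d$, on which $f\ge e^{-\varepsilon\sqrt d}f(x)$. So (7) holds with $c=d^{-d/2}e^{-\sqrt d/\lambda_1}$. For $d=1$, the choice $A=[0,\log m]$ gives

$$|R_m-R_\infty|\le\frac1m+\frac{\lambda_1\log m}{cm}.$$

For $d\ge2$, the choice $A=\mathbb R^d$ gives $|R_m-R_\infty|=O(m^{-1/d})$.

**Example 2:** Let $f$ be the standard normal density on $\mathbb R^d$. Then

$$\tfrac12\left[f(x+u)+f(x-u)\right]=f(x)e^{-\|u\|^2/2}\cosh\langle x,u\rangle\ge f(x)e^{-\|u\|^2/2}.$$

Integrating over $\|u\|\le\varepsilon$ shows that (7) holds with $c=Ve^{-1/(2\lambda_1^2)}$. For $d=1$, the choice $A=[-\sqrt{2\log m},\sqrt{2\log m}]$ gives

$$|R_m-R_\infty|\le\frac2m+\frac{2\lambda_1\sqrt{2\log m}}{cm}.$$

For $d\ge2$, the choice $A=\mathbb R^d$ again gives $O(m^{-1/d})$.

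**Conclusion.** Both risk bounds of [9] follow from one conditioning, one Gamma integral and Jensen's inequality. The same argument bounds $|R_m-R_\infty|$ and replaces the factor $\lambda\tau(1+2\tau)$ by $\lambda_1\tau$. It also removes the second-order terms, including the unspecified constants $c_1$ and $c_2$.

## Appendix

The two examples below justify the conventions noted after Theorem 3.2. They are not used in its proof.

Let $U$ be uniform on the unit ball and let $g(u)=\max\{0,1-\|u\|\}$. For $a\in\mathbb R^d$ and $0<s\le1$, put

$$X=a+sU,\qquad p_1(x)=s^\alpha g\left(\frac{x-a}s\right).$$

Assumption 1 holds with $\lambda_1=1$, since $|g(u)-g(v)|\le\min\{1,\|u-v\|\}\le\|u-v\|^\alpha$. The function $\psi$ is finite because $X$ is bounded.

Assumption 2 holds with $c=2^{-d}V$. Indeed, for $\varepsilon\le2s$, shrink the support towards $x$ by the factor $\varepsilon/(2s)$. The resulting set lies within distance $\varepsilon$ of $x$ and has probability $(\varepsilon/(2s))^d=c\varepsilon^df(x)$. For $\varepsilon>2s$, the left side of (2) vanishes.

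**A. The bounds (5) and (6) need $\alpha=1$.** Take $\alpha<1$, $a=0$ and $m=2$, and write $X'=sU'$. By Lemma 2.1, as $s\to0$,

$$R_2-R_\infty=E\left[(1-2p_1(X))(p_1(X')-p_1(X))\right]=\delta s^\alpha+O(s^{2\alpha}),$$

where $\delta=Eg(U')-Eg(U)$ does not depend on $s$.

To see that $\delta>0$, condition on the two rescaled training points $y,z$, named so that $\|y\|<\|z\|$. The half-space of points closer to $y$ has the origin in its interior. Hence $U'=y$ with some probability $q>1/2$, and

$$E[g(U')\mid y,z]-\tfrac12[g(y)+g(z)]=\left(q-\tfrac12\right)[g(y)-g(z)]>0.$$

Taking expectations gives $\delta>0$.

For $A=[-s,s]^d$ we have $T=0$, and (5) or (6) would give $R_2-R_\infty\le Cs$ with $C$ independent of $s$. This is false for small $s$. In (5), the constants $c_1,c_2$ may be held fixed. They may also be taken as $\sup_Af$ and $c\inf_Af$, the values that justify step (20) of [9].

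**B. The tail region cannot be reduced to two orthants.** Examples 3 and 4 of [9] evaluate the tail integrals coordinate by coordinate, over $(-\infty,K_{11})^d$ and $(K_{22},\infty)^d$. Together with $[K_{11},K_{22}]^d$, these sets do not cover $\mathbb R^d$, and (6) can fail if they replace $A^c$.

Take $d=2$, $\alpha=s=m=1$, $a=(2,-2)$ and $K_{11}=K_{22}=0$. Every integral in the bound then vanishes, whereas $R_1-R_\infty=2\operatorname{Var}p_1(X)>0$.
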